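# DECOMPOSITION, SEPARATION AND FINITE APPROXIMATION OF STOCHASTIC MODELS OF LEARNING IN NONSTATIONARY ENVIRONMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contracting models of learning with finitely many events. The environment may depend on time in any way, though not on past events, and no positivity or ergodicity is assumed. We prove that the learner has finitely many ultimate regimes, which are marked out by time-dependent sets of words formed by the last $k$ events. The expected number of passages between these sets is at most $B$, where $k$ and $B$ depend neither on the environment nor on the initial behavior. This carries the decomposition–separation theorem from finite Markov chains to learning models, and we also prove it on general state spaces under a uniform Doeblin condition. For chains with $N$ states, we show that the worst-case number of crossings needed to separate one regime from the others has exact order $2^N$. We obtain a necessary and sufficient condition for forgetting the initial behavior. Finally, for large $k$, a $k$-step Markov chain fitted to the environment and the initial law has the same regimes as the learner. It also reproduces the learner's forecasts at all horizons, with a mean-square error exponentially small in $k$.

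---

A learner takes part in a sequence of experiments. In each of them it receives a conditional stimulus from a finite set $C$, chooses a reaction from a finite set $R$, and receives an unconditioned stimulus from a finite set $S$. The triple is an *event* $\omega\in\Omega=C\times R\times S$. The *environment* prescribes, for each experiment, the law of the first stimulus and the law of the second given the first stimulus and the reaction. The learner's *behavior* is the matrix of probabilities of reactions given conditional stimuli.

In the behavioristic model (BM) of Usachev ([1]), every event changes the behavior by a contraction. In the Bush–Mosteller model (MBM) the contractions are $x\mapsto a_\omega x+(1-a_\omega)x_\omega$. Usachev asked what happens to the learner in the long run, and how well it is imitated by an automaton that remembers the last $k$ events. He gave a sufficient condition for forgetting the initial behavior. For an MBM in a stationary environment, he also compared the absorbing sets of the learner with those of the automaton. We treat both questions for every BM in every environment. The main results are Theorems 3 and 6.

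We make the following assumptions.

a) The states form a compact metric space $(X,\rho)$ of diameter $d$, and $\Omega$ is finite.

b) The state changes by the rule $\xi(t+1)=\psi(\xi(t),\omega_{t+1})$. Every map $\psi(\cdot,\omega)$ has Lipschitz constant at most $a$, where $0<a<1$.

c) Given the past, $\omega_{t+1}$ has law $p_t(\cdot\mid\xi(t))$, and
$$\|p_t(\cdot\mid x)-p_t(\cdot\mid y)\|\le L\rho(x,y)$$
for a fixed $L>0$. Here $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$.

In a BM, $p_t$ is linear in the behavior. So for a metric given by a norm, c) holds with the same $L$ in all environments. We therefore call any family $(p_t)$ satisfying c) an environment.

Denote by $P_{s,x}$ the law of $(\omega_{s+1},\omega_{s+2},\dots)$ when $\xi(s)=x$, and by $W_t=(\omega_{t-k+1},\dots,\omega_t)$ the last $k$ events. For $w\in\Omega^k$, denote by $x_w$ the fixed point of the corresponding superposition of maps. A *tail event* is one that belongs to $\sigma(\omega_t,\omega_{t+1},\dots)$ for every $t$. With $\Lambda=L/(1-a)$ we have
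$$\|P_{s,x}-P_{s,y}\|\le\Lambda\rho(x,y),\qquad \rho(\xi(t),x_{W_t})\le a^kd\quad(t\ge s+k).\tag{1}$$
The first inequality is Theorem 2 of ([1]). It holds because two chains that have had $j$ events in common can be given the same next event, except with probability at most $La^j\rho(x,y)$.

We begin with a theorem on martingales. Given levels $\ell_t$ and a number $\eta>0$, call step $t$ of a sequence $M_t$ *$\eta$-safe* if $M_t-\ell_t$ and $M_{t+1}-\ell_{t+1}$ are both at least $\eta$ or both at most $-\eta$.

**Theorem 1.** *Let $M_t$ be a martingale with values in $[0,1]$, on a finite or infinite range of times. Let $V_t$ be nonrandom sets of at most $N$ points, and let $I\subset[0,1]$ be an open interval. Put*
$$\eta=\frac{|I|}{100\cdot 8^N},\qquad e_t=P\big(\operatorname{dist}(M_t,V_t)>\eta\big).$$
*Then there are nonrandom levels $\ell_t\in I$ for which the expected number of steps that are not $\eta$-safe is at most*
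$$\kappa\,2^N\Big(\frac1{|I|}+\sum_te_t\Big),$$
*where $\kappa$ is an absolute constant.*

**Proof.** The functions $U_t(y)=E(M_t-y)_+$ are nondecreasing in $t$. For $s\le t$ put
$$\Phi_I(s,t)=\int_I\big(U_t(y)-U_s(y)\big)\,dy.$$
This quantity is additive in time and in $I$, and it is at most $|I|$. If $f'$ is Lipschitz and $f''$ vanishes outside $I$, then
$$Ef(M_t)-Ef(M_s)=\int_If''(y)\big(U_t(y)-U_s(y)\big)\,dy.$$

We use two consequences. Let $K$ be a closed interval whose open $\lambda$-neighborhood $K^\lambda$ lies in $I$. Taking $\mathbf 1_K\le f\le\mathbf 1_{K^\lambda}$ with $|f''|\le4/\lambda^2$ gives
$$P(M_u\in K)\le P(M_v\in K^\lambda)+4\Phi_I(s,t)/\lambda^2\qquad(s\le u,v\le t).\tag{2}$$
Next take $f''=\mathbf 1_K$. The nonnegative variable $f(M_{t+1})-f(M_t)-f'(M_t)(M_{t+1}-M_t)$ has mean $\Phi_K(t,t+1)$. It is at least $|K|^2/2$ when the martingale jumps over $K$. Hence
$$P(\text{step }t\text{ jumps over }K)\le2\Phi_I(t,t+1)/|K|^2.\tag{3}$$

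Keep $\eta$ fixed. We prove the following assertion by induction on $n$, for all open intervals $I$ and all finite ranges $[s_0,s_1]$.

*Suppose that $|I|\ge100\cdot8^n\eta$ and that each $V_t$, $s_0\le t\le s_1$, has at most $n$ points in $I$. Then there are levels with $[\ell_t-\eta,\ell_t+\eta]\subset I$ for which the expected number of unsafe steps within the range is at most*
$$c_n\Big(\frac{\Phi_I(s_0,s_1)}{|I|^2}+\sum_{t=s_0}^{s_1}e_t\Big).\tag{4}$$

For $n=0$, let $\ell_t$ be the midpoint of $I$ and let $K$ be the closed middle half of $I$. An unsafe step begins in $K$, ends in $K$, or jumps over $K$. Since $P(M_t\in K)\le e_t$, inequality (3) gives (4) with $c_0=8$.

Let $n\ge1$, and put $q=100n^2$ and $\lambda=|I|/q\ge\eta$. Obtain closed intervals $K\subset K'$ by removing the lengths $3\lambda$ and $2\lambda$, respectively, from both ends of $I$. All our levels will satisfy $[\ell_t-\eta,\ell_t+\eta]\subset K$.

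We divide time into epochs, the first of which begins at $s_0$. Suppose an epoch begins at $s$, and put $\mu=P(M_s\in K')$. Choose a closed interval $H\subset K'$ of length $\lambda$ with $P(M_s\in H)\ge\mu/q$. Call $H^{2\lambda}\subset I$ the *wall* of the epoch. If $V_s$ misses the wall, put $t=s+1$. Otherwise let $t$ be the first later time at which $V_t$ misses it. The epoch consists of the times $s,\dots,t-1$, and the next epoch begins at $t$. If there is no such $t\le s_1$, the epoch runs to the end of the range.

*The step between two epochs.* For $u=s$ or $u=t$ the set $V_u$ misses the wall, and then $P(M_u\in H^\lambda)\le e_u$. By (2),
$$\mu\le q\big(e_s+e_t+4\Phi_I(s,t)/\lambda^2\big).$$
Again by (2), each of $P(M_{t-1}\in K)$ and $P(M_t\in K)$ is at most $\mu+4\Phi_I(s,t)/\lambda^2$. Together with (3), this shows that step $t-1$ is unsafe with probability at most
$$10q^3\big(\Phi_I(s,t)/|I|^2+e_s+e_t\big).$$
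The sum over all epochs is at most $20q^3$ times the bracket in (4).

*The steps within an epoch.* If the epoch consists of one time, use the midpoint of $I$ as its level. Otherwise $V_u$ meets the wall throughout the epoch. Remove the closure of the wall from the interior of $K$. This leaves two open intervals $I_1,I_2$, one of them possibly empty, of total length at least $(1-11/q)|I|$. Each contains at most $n-1$ points of $V_u$.

One of these intervals has length at least $|I|/8$ and satisfies, over the epoch,
$$\frac{\Phi_{I_j}}{|I_j|^2}\le\frac{2}{(1-11/q)^2}\cdot\frac{\Phi_I}{|I|^2}.$$
Indeed, if one interval is shorter than $|I|/8$, the other is longer than $3|I|/4$ and will serve. If neither is, the smaller of the two ratios is at most $(\Phi_{I_1}+\Phi_{I_2})/(|I_1|^2+|I_2|^2)$, which gives the bound. Apply the induction hypothesis to this interval during the epoch.

We have proved (4) with
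$$c_n=2\Big(1-\frac{11}{100n^2}\Big)^{-2}c_{n-1}+20(100n^2)^3.$$
The series $\sum n^{-2}$ and $\sum n^62^{-n}$ converge, so $c_n\le\kappa2^n$.

For an infinite range, take a diagonal limit of the levels obtained for finite ranges. Being unsafe is an open condition on the levels, so Fatou's lemma preserves the bound. ∎

The factor $2^N$ cannot be improved, even when all $e_t$ vanish and arbitrary sets are allowed in place of level sets.

**Theorem 2.** *For every $N\ge2$ there is a nonhomogeneous Markov chain with $N$ states that is eventually absorbed in one of two states $\alpha,\beta$ and has the following property. Let $h_t(u)$ be the probability of absorption in $\alpha$ from state $u$ at time $t$. Then every sequence of sets with $\{h_t\ge3/4\}\subset A_t\subset\{h_t>1/2\}$ is entered or left at least $2^{N-7}$ times on average.*

**Proof.** Put $n=N-2$, and let the states be $\alpha,\beta,1,\dots,n$. For a large integer $Q$ define
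$$m_\alpha=m_\beta=1,\qquad m_j=Q^{\,j-n-1},\qquad\varphi_j=Q^{\,j-n-1/2}.$$
The initial law is proportional to the masses $m_u$. An *exchange* between $u$ and $v$ is a step that sends $u$ to $v$ with probability $\varphi_0/m_u$, sends $v$ to $u$ with probability $\varphi_0/m_v$, and otherwise leaves the state unchanged. It preserves the masses.

Let $\Pi_0(u,v)$ be one exchange. For distinct $u,v\notin\{1,\dots,j\}$, let $\Pi_j(u,v)$ consist of $Q$ rounds, each made of $\Pi_{j-1}(u,j)$ followed by $\Pi_{j-1}(j,v)$. Our chain performs $\Pi_n(\alpha,\beta)$ exactly $\lfloor2^{n-3}/\varphi_n\rfloor$ times. It then sends all states other than $\alpha$ to $\beta$ and stops moving.

Read time backwards. An exchange adds $\varphi_0(h(v)-h(u))$ to $m_uh(u)$ and subtracts the same amount from $m_vh(v)$. We claim that $\Pi_j(u,v)$ changes these two quantities by
$$\pm2^{-j}\varphi_j\big(h(v)-h(u)\big)+o(\varphi_j)\qquad(Q\to\infty),$$
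uniformly over functions $h$ with values in $[0,1]$.

The states $u$ and $v$ each take part in $Q^j$ exchanges, so their values move by at most $Q^{-1/2}$ during $\Pi_j(u,v)$. Likewise $h(j)$ moves by $o(1)$ during one round. By induction, the difference of the two changes is therefore $2^{1-j}\varphi_j(h(v)-h(u))+o(\varphi_j)$. Their sum is $O(m_j)=o(\varphi_j)$, since $\sum m_uh(u)$ is conserved. This proves the claim.

Thus $h_t(\alpha)\ge7/8-o(1)$ and $h_t(\beta)\le1/8+o(1)$ at all times. For large $Q$, every $A_t$ contains $\alpha$ and does not contain $\beta$.

Suppose that $u$ and $v$ stay on fixed opposite sides of the sets $A_t$ during $\Pi_j(u,v)$. Then a mass of at least $\varphi_j$ changes side. This is clear for $j=0$. For $j\ge1$, consider one round. If the state $j$ changes side, it carries a mass of at least $m_j-\varphi_0\ge\varphi_{j-1}$ with it. If it does not, it stays opposite to $u$ or to $v$, and induction again gives $\varphi_{j-1}$. The $Q$ rounds give $\varphi_j$.

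In all, a mass of at least $2^{n-3}-o(1)$ changes side. The total mass is $2+o(1)$, and the theorem follows. ∎

Sonin ([2,3]) proved that a bounded martingale with at most $N$ values at each time admits levels with finitely many expected crossings, which he called barriers. Without a bound on the number of values, barriers need not exist (see ([3])). Theorems 1 and 2 give the exact order of the number of crossings. The terms $e_t$ allow martingales with a continuum of values, which is what learning models require. Related estimates for averaging systems, depending on the smallest positive weight, and recursive examples for them, are due to Chazelle ([4]).

We return to the chain $\xi(t)$. Given partitions $\Omega^k=J_t^0\cup\dots\cup J_t^c$, a *passage* is a time $t$ at which $W_t\in J_t^i$ and $W_{t+1}\in J_{t+1}^j$ with $i\ne j$.

**Theorem 3.** *Under assumptions a)–c) there are numbers $N,k_0,B$, depending only on $X,a,L$, such that the following holds in every environment.*

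1) *The sequences of events are partitioned into tail events $E_1,\dots,E_c$, with $c\le N$, each of positive probability for some start $(s,x)$. For fixed $i$, all the laws $P_{s,x}(\cdot\mid E_i)$ that are defined give each tail event the same probability, $0$ or $1$. The distance between the distributions of $(\omega_{t+1},\omega_{t+2},\dots)$ under any two of these laws tends to zero.*

2) *Put $h_t^i(x)=P_{t,x}(E_i)$. For each $k\ge k_0$ there are partitions $\Omega^k=J_t^0\cup\dots\cup J_t^c$ with*
$$\{w:h_t^i(x_w)\ge3/4\}\subset J_t^i\subset\{w:h_t^i(x_w)>1/2\}\qquad(1\le i\le c)\tag{5}$$
*for which the expected number of passages is at most $B$ under every $P_{0,x}$. Under every $P_{s,x}$ it is at most $B\,(2/(1+a))^s$.*

3) *Under every $P_{s,x}$, almost surely on $E_i$, we have $W_t\in J_t^i$ for all large $t$.*

We call the events $E_i$ the *regimes*. Condition (5) is imposed at every time, so the bound $B$ covers the whole course of learning.

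**Proof.** Fix $N$ and $\delta>0$ with the following property:
$$\text{for every }t,\text{ among any }N+1\text{ states there are two with }\|P_{t,x}-P_{t,y}\|\le1-\delta.\tag{6}$$
By (1), we can take $\delta=1/2$ and cover $X$ by $N$ sets of diameter at most $1/(2\Lambda)$.

*Decomposition.* Call a tail event null if every $P_{s,x}$ vanishes on it. If $F$ is not null, Lévy's zero–one law gives $\sup_xP_{t,x}(F)\to1$. Hence $N+1$ disjoint non-null tail events would contradict (6).

Choose a partition $E_1,\dots,E_c$ into the largest possible number of non-null tail events. Every tail subset of $E_i$ is null or has a null complement in $E_i$. So the conditional laws in 1) agree on tail events and take only the values $0$ and $1$ there. By the reversed martingale theorem, their distance on $\sigma(\omega_{t+1},\dots)$ tends to their distance on the tail $\sigma$-field. This proves 1).

*Forecasts are nearly finite-valued.* Let $h_t(x)=P_{t,x}(E)$ for a tail event $E$. Then $h_t(\xi(t))$ is a martingale, and $h_t$ is $\Lambda$-Lipschitz by (1). Given $\eta>0$, choose $m\ge1$ with $\Lambda a^md\le\eta/3$. Call $x$ *quiet* at time $t$ if
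$$P_{t,x}\big(|h_{t+m}(\xi(t+m))-h_t(x)|>\eta/3\big)<\delta/2.$$

Suppose that two quiet states $x,y$ satisfy the inequality in (6). Their laws have a common part of mass at least $\delta$. Hence there is a word of length $m$ along which the forecast changes by at most $\eta/3$ from both states. After this word the two states are within $a^md$ of each other. Therefore $|h_t(x)-h_t(y)|\le\eta$.

It follows that a maximal family of quiet states whose values are pairwise more than $\eta$ apart has at most $N$ members. Let $V_t$ be the set of their values. Every quiet state has its value within $\eta$ of $V_t$.

From a state that is not quiet, the increment over $m$ steps has mean square at least $\delta\eta^2/18$. By orthogonality of martingale increments, the mean squares of all the $m$-step increments sum to at most $m$. Thus, for every start,
$$\sum_{t\ge s}P_{s,x}\big(\operatorname{dist}(h_t(\xi(t)),V_t)>\eta\big)\le\frac{18m}{\delta\eta^2}.\tag{7}$$
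The essential point is that $N$ does not depend on $\eta$.

*Choice of levels.* Take $h=h^i$, $I=(1/2,3/4)$, and $\eta$ as in Theorem 1. Put $r=\eta/(2\Lambda)$ and $\theta=(1+a)/2$, and let $Y$ be a finite $r$-net in $X$.

Start the chain at a random time $\sigma$, with $P(\sigma=s)=(1-\theta)\theta^s$, from a uniformly chosen point of $Y$. Put $M_t=h_{t\vee\sigma}(\xi(t\vee\sigma))$. This is a martingale if the starting time and point are regarded as known at time $0$. By (7),
$$\sum_te_t\le E\sigma+18m/(\delta\eta^2).$$
Take the levels $\ell_t=\ell_t^i$ supplied by Theorem 1. Let $Z_s(y)$ be the expected number of steps of $h_t(\xi(t))$ that are not $\eta$-safe under $P_{s,y}$. Then
$$\sum_{s\ge0}\theta^s\sum_{y\in Y}Z_s(y)\le B_1,\tag{8}$$
where $B_1$ depends only on $X,a,L$.

*Extension to all initial states.* Fix a horizon $T$. Let $z_s$ be the supremum over $x$ of the expected number, under $P_{s,x}$, of steps $t\in[s,T)$ that are not $\eta/2$-safe.

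Couple the chain from $x$, step by step, with the chain from a nearest point $y\in Y$. While their events agree, their forecasts differ by at most $\Lambda r=\eta/2$. During that time, an $\eta$-safe step of the second chain is $\eta/2$-safe for the first. The first disagreement occurs in step $s+j$ with probability at most $Lra^j$. The Markov property gives
$$z_s\le\sum_{y\in Y}Z_s(y)+\sum_{j\ge0}Lra^j(1+z_{s+j+1}).$$
Multiply by $\theta^s$ and sum over $s$. Since $Lr/(\theta-a)=2\Lambda r\le1/2$, inequality (8) yields
$$\sum_s\theta^sz_s\le2B_1+\frac2{1-\theta}=:B_2.$$
So $z_s\le B_2\theta^{-s}$, whatever the horizon.

*Passage to words.* Choose $k_0$ with $\Lambda a^{k_0}d<\eta/2$. For $k\ge k_0$ put
$$J_t^i=\{w:h_t^i(x_w)>\ell_t^i\}\qquad(1\le i\le c).$$
These sets satisfy (5), and they are disjoint because $\sum_ih_t^i=1$. Let $J_t^0$ consist of the remaining words.

By (1), $|h_t^i(x_{W_t})-h_t^i(\xi(t))|<\eta/2$. So at every passage the step fails to be $\eta/2$-safe for some $i$. This proves 2) with $B=NB_2$. Finally, $h_t^i(\xi(t))\to1$ almost surely on $E_i$, which gives 3). ∎

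An MBM has at most $|R|$ regimes in any environment. To see this, let $\rho$ be the largest variation distance between corresponding rows, so that $d\le1$ and $L=1$. Among $|R|+1$ behaviors, two have the same most probable reaction to the currently most probable stimulus. Their first events can be made equal with probability at least $1/(|C||R|)$. All later events can then be made equal with probability at least $\prod_{j\ge1}(1-a^j)$. Thus (6) holds with $N=|R|$. The bound is attained when every reaction teaches the behavior that always repeats it.

The same argument applies to chains with no contracting structure.

**Theorem 4.** *Consider a nonhomogeneous Markov chain on any measurable space, with any initial law. Suppose there are $N$, $m$ and $\delta>0$ such that, at each time, among any $N+1$ states there are two whose $m$-step transition laws are at distance at most $1-\delta$.*

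*Then the tail $\sigma$-field consists of $c\le N$ atoms $E_i$. Write $h_t^i(x)$ for the probability of $E_i$ from state $x$ at time $t$. There are disjoint measurable sets with $\{h_t^i\ge3/4\}\subset X_t^i\subset\{h_t^i>1/2\}$ whose expected total number of entrances and exits is bounded in terms of $N,m,\delta$ alone. Almost surely on $E_i$, the chain eventually stays in $X_t^i$.*

**Proof.** The number of atoms is bounded as before. Define quiet states with the given $m$. If two quiet states have transition laws at distance at most $1-\delta$, there is a state at time $t+m$ whose value is within $\eta/3$ of both their values. So (7) holds. Apply Theorem 1 to the forecast of each $E_i$, with $I=(1/2,3/4)$, and put $X_t^i=\{h_t^i>\ell_t^i\}$. The last assertion follows from Lévy's law. ∎

The hypothesis follows from Doeblin's condition, taken uniformly in time. This condition asks for $\varepsilon>0$ and probability measures $\nu_t$ such that every $m$-step law from time $t$ gives mass at most $1-\varepsilon$ to every set of $\nu_t$-measure at most $\varepsilon$. Each such law then dominates a measure of mass at least $\varepsilon$ with density at most $1/\varepsilon$. Among $N+1\ge2/\varepsilon^2$ of these measures, the pairwise overlaps sum to at least $(N+1)\varepsilon-1/\varepsilon\ge1$. So one can take $\delta=(N+1)^{-2}$.

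For chains with a bounded number of states, the decomposition goes back to Kolmogorov, Blackwell and Cohn ([5–7]), and part 1) of Theorem 3 follows their line of argument. The separation, that is, the finiteness of the expected number of passages, is due to Sonin ([2,3]). For contracting models in stationary environments the classical theory is that of Doeblin and Fortet ([8]) and Norman ([9]). We know of no earlier separation theorem for the classes in Theorems 3 and 4.

Let $D_t(s,x,y)$ be the distance between the laws of $(\omega_{t+1},\omega_{t+2},\dots)$ under $P_{s,x}$ and $P_{s,y}$. We say that the learner *forgets* if $D_t(s,x,y)\to0$ for all $s,x,y$.

**Theorem 5.** *Assume a)–c), and let $k\ge k_0$.*

1) *The learner forgets if and only if*
$$\sum_tP(W_t\in A_t,\ W_{t+1}\notin A_{t+1})=\infty$$
*for every starting time, every initial law, and every sequence $A_t\subset\Omega^k$ with*
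$$0<\liminf P(W_t\in A_t)\le\limsup P(W_t\in A_t)<1.$$

2) *Suppose $D=D_T(s,x,y)>0$, and start the chain at time $s$ from $x$ or $y$ with equal probabilities. Then there are sets $A_t\subset X$, $s\le t\le T$, with $D/6\le P(\xi(t)\in A_t)\le1-D/6$, whose expected number of entrances and exits is at most $B'D^{-2}\log(2/D)$. The constant $B'$ depends only on $X,a,L$.*

**Proof.** 1) If $c=1$, the learner forgets by Theorem 3. If one of the series converged, $\mathbf 1\{W_t\in A_t\}$ would converge almost surely. Its limit would define a tail event of probability strictly between $0$ and $1$, which is impossible.

If $c\ge2$, then at some time $s$ there are states with $h_s^1(x)>1/2>h_s^1(y)$, so the learner does not forget. For the equal mixture of these two starts, the sets $A_t=J_t^1$ satisfy the condition on probabilities and give a convergent series.

2) Choose an event $E\in\sigma(\omega_{T+1},\dots)$ at which the distance $D$ is attained. Put $h_t(z)=P_{t,z}(E)$ and $M_t=h_t(\xi(t))$ for $t\le T$. Let $I$ be the open middle third of the interval between the two values of $M_s$. If $b$ is its upper end, then
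$$P(M_t>b)\ge E(M_t-b)_+\ge E(M_s-b)_+=D/6,$$
and the same bound holds below its lower end.

The proof of (7) applies to the times $t\le T-m$, and the remaining times add at most $m$. Here $\eta$ is a fixed multiple of $D$, and $m=O(\log(2/D))$. Theorem 1 now gives the assertion with $A_t=\{h_t>\ell_t\}$. ∎

Theorem 3 of ([1]) gives a sufficient condition for forgetting, which requires certain events to have probability bounded below at every time. Part 1) above is necessary and sufficient, and part 2) is a finite-time form of its sufficiency. For products of finite stochastic matrices, criteria of this "infinite flow" type appear in ([10,11]).

We turn to imitation by a finite automaton. Usachev's automaton, after the word $w\in\Omega^k$, adopts the behavior $x_w$. In a nonstationary environment it can fail completely.

Take one conditional stimulus and $R=S=\{1,2,3\}$. Let the unconditioned stimulus $j$ teach the pure reaction $j$, with coefficient $a$. Let the environment have period $k+2$ and answer the reactions $(1,2,3)$ as follows:

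- by $(2,2,3)$ in the first experiment;
- by $(1,1,3)$ in the next $k$ experiments;
- by $(1,3,3)$ in the last experiment.

In each period the MBM transfers, on average, at least the fraction $(1-a)^2a^k$ of the remaining probability to reaction 3. So the probability of reaction 3 tends to one. The automaton, started with the pure reaction 1, has that same behavior before the last experiment of every period. It never performs reaction 3.

The remedy is to replace $x_w$ by the mean behavior given $W_t=w$. In general, fix an environment and an initial law at time $0$. Let $\widehat W_t$, $t\ge k$, be the Markov chain on $\Omega^k$ that starts with the law of $W_k$ and has transition probabilities $P(W_{t+1}=w'\mid W_t=w)$. Unlike Usachev's automaton, this chain depends on the environment and on the initial law. The pairs $(W_t,W_{t+1})$ and $(\widehat W_t,\widehat W_{t+1})$ have the same law. Denote
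$$\mathcal F_t=\sigma(\xi(0),\omega_1,\dots,\omega_t),\qquad b_k=\frac{\sqrt{2|\Omega|Ld}}{1-\sqrt a}\,a^{k/2}.$$

**Theorem 6.** *Under assumptions a)–c), the following holds in every environment and for every initial law.*

1) *Suppose $b_k^2\le1/2$. For $k\le s\le T$ and a function $g$ on $\Omega^k$, put $g_s(w)=E[g(\widehat W_T)\mid\widehat W_s=w]$. Then*
$$\big\|E[g(W_T)\mid\mathcal F_s]-g_s(W_s)\big\|_2\le\sqrt2\,b_k\,\|g(W_T)\|_2.$$

2) *Suppose $k\ge k_0$. Then $\widehat W_t$ almost surely stays in one of the sequences $J_t^1,\dots,J_t^c$ from some time on, and it stays in $J_t^i$ with probability exactly $P(E_i)$. Those of these events that have positive probability are precisely the atoms of its tail $\sigma$-field.*

**Proof.** 1) Let $\mathcal G_t^j$ be generated by the last $j$ events if $j\le t$, and put $\mathcal G_t^j=\mathcal F_t$ if $j>t$. Then $\mathcal G_{t+1}^{j+1}=\mathcal G_t^j\vee\sigma(\omega_{t+1})$. Take an $\mathcal F_s$-measurable variable $Z$ with $EZ^2\le1$. For $t\ge s$ put
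$$f_t^j=E[Z\mid\mathcal G_t^j],\qquad u_t^j=E(f_t^{j+1}-f_t^j)^2,\qquad v_t^j=E(f_{t+1}^{j+1}-f_t^j)^2.$$
Thus $u$ measures what one older event reveals about $Z$, and $v$ measures what one newer event reveals. By orthogonality,
$$u_{t+1}^j=v_t^j+E(f_t^j)^2-E(f_{t+1}^j)^2.$$
All sums over $t$ below run over $s\le t<T$. Telescoping gives
$$\sum_tu_t^j\le1+\sum_tv_t^j.\tag{9}$$

We now bound $v$ in terms of $u$. Let $p_t^j(\omega)=P(\omega_{t+1}=\omega\mid\mathcal G_t^j)$. Omitting terms with zero denominator, we have
$$v_t^j=E\sum_\omega\frac{\operatorname{Cov}\big(Z,\mathbf 1\{\omega_{t+1}=\omega\}\mid\mathcal G_t^j\big)^2}{p_t^j(\omega)}.$$
Since $Z$ is $\mathcal F_t$-measurable, the covariance equals
$$\sum_{i\ge j}E\big[(f_t^{i+1}-f_t^i)\big(p_t^{i+1}(\omega)-p_t^i(\omega)\big)\mid\mathcal G_t^j\big].$$

The last $i$ events confine $\xi(t)$ to a set of diameter at most $a^id$. Hence $|p_t^{i+1}(\omega)-p_t^i(\omega)|\le Lda^i$. The same difference is at most $p_t^{i+1}(\omega)+p_t^i(\omega)$, so
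$$E\big[(p_t^{i+1}(\omega)-p_t^i(\omega))^2\mid\mathcal G_t^j\big]\le2Lda^i\,p_t^j(\omega).$$
The factor $p_t^j(\omega)$ cancels the denominator, which is why no lower bound on the probabilities is needed. The inequalities of Cauchy–Schwarz and Minkowski give
$$\Big(\sum_tv_t^j\Big)^{1/2}\le\sum_{i\ge j}\big(2|\Omega|Lda^i\big)^{1/2}\Big(\sum_tu_t^i\Big)^{1/2}.\tag{10}$$

Put $G=\sup_{j\ge k}\sum_tv_t^j$, which is finite. By (9) and (10), $G\le b_k^2(1+G)$. Thus $G\le2b_k^2$, whatever the horizon $T$.

Let $\Delta_t=g_{t+1}(W_{t+1})-g_t(W_t)$. This variable is $\mathcal G_{t+1}^{k+1}$-measurable and has mean zero given $\mathcal G_t^k$. It has the same law as the corresponding increment of the martingale $g_t(\widehat W_t)$, so $\sum_tE\Delta_t^2\le Eg(W_T)^2$. Therefore
$$E\big[Z\big(g(W_T)-g_s(W_s)\big)\big]=\sum_tE\big[(f_{t+1}^{k+1}-f_t^k)\Delta_t\big]\le\sqrt G\,\|g(W_T)\|_2.$$
Taking the supremum over $Z$ proves 1).

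2) The expected number of passages depends only on the laws of consecutive pairs. By Theorem 3 it is therefore finite for $\widehat W_t$ as well. So $\widehat W_t$ settles in one of the sequences $J_t^i$. The event $\widehat E_i$ of settling in $J_t^i$ has probability $\lim P(W_t\in J_t^i)$. This limit is $P(E_i)$ for $i\ge1$ and zero for $i=0$.

Suppose that $\widehat E_i$ contained a tail event $F$ with $0<P(F)<P(E_i)$. Apply Theorem 1 to the martingale $P(F\mid\widehat W_t)$, which has at most $|\Omega|^k$ values at each time. It gives sets $A_t$ with finitely many expected entrances and exits, such that $\mathbf 1\{\widehat W_t\in A_t\}\to\mathbf 1_F$. Both properties persist when $A_t$ is replaced by $A_t\cap J_t^i$.

The process $W_t$ has the same expected number of entrances and exits. Hence $\mathbf 1\{W_t\in A_t\cap J_t^i\}$ converges almost surely to the indicator of a tail subset of $E_i$ of probability $P(F)$. This contradicts part 1) of Theorem 3. ∎

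The chain $\widehat W_t$ is the usual canonical Markov approximation. For stationary chains with positive transition probabilities its accuracy was estimated by coupling in ([12]). Theorem 6 requires neither stationarity nor forgetting. Its second part is the counterpart, for every BM and every environment, of the correspondence between absorbing sets that ([1]) states for an MBM in a stationary environment.

## REFERENCES

1. E. S. Usachev, *Asymptotic properties and approximation of stochastic models of learning*, Dokl. Akad. Nauk SSSR (1968).

2. I. M. Sonin, *Stochastics*, **21**, 231 (1987).

3. I. M. Sonin, *The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems*, IMS Collections, **4**, 1 (2008).

4. B. Chazelle, *SIAM J. Control Optim.*, **49**, 1680 (2011).

5. A. N. Kolmogorov, *Math. Ann.*, **112**, 155 (1936).

6. D. Blackwell, *Ann. of Math.*, **46**, 594 (1945).

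7. H. Cohn, *Ann. Math. Statist.*, **41**, 2175 (1970).

8. W. Doeblin, R. Fortet, *Bull. Soc. Math. France*, **65**, 132 (1937).

9. M. F. Norman, *J. Math. Psychology*, **5**, 61 (1968).

10. B. Touri, A. Nedić, *On backward product of stochastic matrices*, Automatica, **48** (2012).

11. S. Bolouki, R. P. Malhamé, *Consensus algorithms and the decomposition-separation theorem*, IEEE Trans. Automat. Control, **61** (2016).

12. X. Bressaud, R. Fernández, A. Galves, *Stochastic Process. Appl.*, **83**, 127 (1999).
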